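# The Price of Locality: A Switching Lemma for Softmax Attention

Claude

*Autonomous unpublished manuscript*

**Abstract**

Localist language models offer a dial between concentrated, inspectable attention and diffuse, distributed attention. We determine how much computation each setting of the dial permits. The main tool is a switching lemma for softmax attention itself. After a random restriction, a softmax average with arbitrary logits is uniformly approximated by a shallow decision tree, and the cost is linear in the inverse accuracy.

Consider a transformer with $L$ layers and $H$ heads. Each head places mass at most $\eta$ outside $k$ anchors, and the answer tolerates errors of size $\varepsilon$ in the head outputs. We prove that its Fourier spectrum is concentrated below degree roughly $(H(k+\eta/\varepsilon))^L$, with no restriction on logits, temperature, width or feed-forward networks. The bound is attained up to a logarithmic factor per layer, and up to a constant factor per layer when $H$ is at least the logarithm of the context length. A second theorem replaces the tolerance hypothesis by Gaussian noise on the head outputs, and applies to every softmax transformer with bounded values. Two consequences follow. Capacity per layer grows linearly with attention entropy, and recruited positions and specialist models contribute only through the logarithm of their number.

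## 1. Introduction

Diederich (2025) proposes language models with a locality dial. At one end, each head concentrates on a few anchor positions, with low entropy and high pointer fidelity. At the other end, attention is unconstrained. When the model proves inadequate, it recruits further blocks or entire specialist models.

The proposal rests on a tradeoff that it does not quantify. How much capability is lost as attention becomes local? Are the intermediate settings different from one another? Can recruitment restore what is lost?

Answering these questions requires lower bounds for deep softmax transformers. Bounds for hard or top-$k$ attention do not apply, because the mass that leaks outside the anchors can carry the whole computation. Bounds in terms of weight norms deteriorate at low temperature, which is where localist models operate. We therefore analyze the softmax average directly. The contributions are:

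- **A switching lemma for softmax**, valid for arbitrary nonnegative weights and any number of positions (Theorem 1 and Corollary 1).
- **A capacity law.** The dial acts through the *breadth* $b=k+\eta/\varepsilon$. Up to logarithmic terms, each layer multiplies the attainable degree of interaction by $Hb$ (Theorems 2 and 3, Corollary 2).
- **An entropy law.** An entropy limit of $h\le\ln(1/\varepsilon)$ nats corresponds to breadth $\Theta(1+h/(\varepsilon\ln(1/\varepsilon)))$ (Corollary 3).
- **A bound for all noisy transformers.** With noise level $\sigma$, parity on $n$ bits needs about $\log n/\log(H/\sigma)$ layers, whatever the architecture does with its head outputs (Theorem 4).
- **A limit on recruitment**, under both hard and soft routing (Theorem 5).

## 2. Background and Related Work

### 2.1 Hard and Sparse Attention

Håstad's (1986) switching lemma says that a narrow DNF becomes a shallow decision tree when most variables are fixed at random. Linial, Mansour and Nisan (1993) deduced Fourier concentration for $\mathsf{AC}^0$. Håstad (2014) and Impagliazzo, Matthews and Paturi (2012) proved versions for many formulas at once, from which Tal (2017) obtained tight Fourier tails.

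Hahn (2020) introduced restrictions to the study of hard attention. Hao, Angluin and Frank (2022) placed hard attention in $\mathsf{AC}^0$, and Amiri, Huang, Rofin and Hahn (2025) extended the method to chain of thought.

The closest results to ours are Kumar's (2023) multi-switching lemma for gates that count up to $k$, and Ding's (2026) switching lemma for top-$k$ attention. Our treatment of the anchors (Lemma 1) is the same idea as theirs. The counting argument adapts Razborov's (1995) encoding, and the induction over layers follows Håstad (2014) and Rossman (2017). The new ingredient is a randomized encoding of the attention tail (Lemma 2).

### 2.2 Limitations of Prior Approaches

For softmax attention, Hahn (2020) and Hahn and Rofin (2024) bound sensitivity in terms of parameter norms and normalization factors. Kozachinskiy, Steifer and Wałęga (2026) treat one layer. Chen, Peng and Wu (2024) treat narrow causal models. Li, Liu, Zhou and Ma (2024) place constant-precision transformers in $\mathsf{AC}^0$, using rounding after every addition.

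Two indirect routes to our setting lose too much. Replacing each head by sampled pointers costs $\varepsilon^{-2}$ per layer, whereas the truth is $\varepsilon^{-1}$. Simulating each head by approximate counting circuits adds layers and a dependence on width. To our knowledge, no earlier bound is tight for deep softmax models with unrestricted logits and width.

## 3. Mathematical Framework

### 3.1 Setup and Notation

The input is $x\in\{\pm1\}^n$. There are $m\ge\max(n,2)$ positions. The initial state of position $i\le n$ depends only on $x_i$. The other positions are *recruited*, and start in fixed states. Every state records its position.

There are $L$ layers with $H$ heads each. A head has a kernel $\kappa\ge0$ and a value map $v$. From states $z_1,\dots,z_m$ it computes

$$\alpha_{i\to j}=\frac{\kappa(z_i,z_j)}{\sum_{j'}\kappa(z_i,z_{j'})},\qquad A_i=\sum_j\alpha_{i\to j}\,v(z_j).$$

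Denominators are assumed positive. The next state of position $i$ is an arbitrary function of $z_i$ and its $H$ head outputs. The final state of position $m$ is the *readout*, and it determines an answer in $\{\pm1\}$.

This includes softmax at any temperature, with any mask, block structure and positional encoding. It also includes residual connections, normalization and feed-forward networks of any size.

Logarithms are binary unless written $\ln$. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants. For $f:\{\pm1\}^n\to\mathbb R$, write

$$W^{\ge j}[f]=\sum_{|U|\ge j}\hat f(U)^2$$

for the Fourier weight on interactions of at least $j$ inputs. Parity, $\prod_i x_i$, has all its weight at degree $n$.

### 3.2 Restrictions and Terms

A *restriction* $\rho\in\{\pm1,*\}^n$ is identified with its subcube. Under $\mathcal R_p$, each variable is independently left free with probability $p$, and is otherwise fixed uniformly.

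A *term* of width $w$ is a labelled conjunction of at most $w$ literals. Distinct terms may have the same literals. Under $\rho$, a term is *true* if all its literals are fixed to true, *false* if one is fixed to false, and *open* otherwise.

## 4. Formal Assumptions

*Assumption A (Bounded Values)*

Values lie in the unit ball of a normed space of any dimension. This fixes the unit in which errors are measured.

*Assumption B (Finite Resolution)*

Fix $0<\varepsilon\le1/4$. An *$\varepsilon$-run* is a forward pass in which each head output is replaced by any vector within distance $\varepsilon$ of it. The model *stably computes* $f$ at $x$ if every $\varepsilon$-run on $x$ answers $f(x)$.

Section 7 replaces this assumption by random noise. Some such assumption is necessary, since two exact softmax layers compute parity at every length (Chiang & Cholak, 2022).

*Assumption C (Locality)*

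The model is *$(k,\eta)$-local*: in every run on every input, each attention row has mass at most $\eta$ outside its $k\ge1$ largest entries.

Thus $k$ is the number of anchors, which may depend on the input, and $1-\eta$ is the worst-case pointer fidelity. Every model is $(1,1)$-local, so the results cover unconstrained attention. Define

$$b=k+\frac{\eta}{\varepsilon},\qquad B=Hb+\Bigl(1+\frac{\eta}{\varepsilon}\Bigr)\log m .$$

## 5. Main Switching Result

Razborov's encoding identifies an open term by making it true and then finding it first in a fixed list. A softmax tail has no distinguished term, since it may consist of very many terms of negligible weight. We choose the term at random, and ask only that a decoder guess it with comparable probability.

*Definition 1 (Steps and Tasks)*

Let $w,\beta\ge1$ be integers. Let $\mathcal S\supseteq\mathcal S'$ be sets of restrictions, both closed under extension. The pair is a *$(w,\beta)$-step* if there are sub-probability distributions $g(\cdot\mid\psi)$ on terms of width $w$, one for each restriction $\psi$, with the following property. For each $\rho\in\mathcal S\setminus\mathcal S'$ there is a probability distribution $\pi_\rho$ on terms open under $\rho$ such that

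$$g(T\mid\psi)\ge\pi_\rho(T)/\beta\quad\text{whenever $\psi$ extends $\rho$ and makes $T$ true.}\tag{1}$$

A *task* with $S$ stages is a chain of steps $\mathcal S_0\supseteq\dots\supseteq\mathcal S_S$, where $\mathcal S_0$ contains all restrictions. Members of $\mathcal S_S$ *finish* the task.

A full assignment has no open terms, so it finishes every task. Intersecting both sets of a step with a set closed under extension gives another step. Steps can therefore be performed in sequence.

*Lemma 1 (Anchors)*

Fix a list of terms of width $w$. Let $\mathcal A_r$ be the set of restrictions under which the first $r$ non-false terms, or all of them if there are fewer, are true. If $r\le r'\le r+\beta$, then $\mathcal A_r\supseteq\mathcal A_{r'}$ is a $(w,\beta)$-step.

**Proof.** Closure under extension is immediate. For $\rho\in\mathcal A_r\setminus\mathcal A_{r'}$, let $\pi_\rho$ be concentrated on the first open term $T$. Its rank among non-false terms lies in $\{r+1,\dots,r+\beta\}$. All earlier terms are decided, so $T$ has the same rank among the true terms of any extension that makes it true. Let $g(\cdot\mid\psi)$ choose one of these $\beta$ ranks uniformly and return the $\psi$-true term of that rank, if there is one. ∎

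Now give each term a weight $\omega_T\ge0$ and a value $v_T$ in the unit ball, and list the terms by decreasing weight. Let $Z(\rho)$ be the total weight of the terms true under $\rho$. Assume $Z(x)>0$ at every full assignment, and put

$$Z^+(\rho)=\max_{x\in\rho}Z(x),\qquad A(\rho)=\frac1{Z(\rho)}\sum_{T\text{ true under }\rho}\omega_Tv_T .$$

*Lemma 2 (The Softmax Tail)*

Suppose that at every $x$ the true terms after the first $k\ge0$ have total weight at most $\eta Z(x)$. Let

$$\mathcal B=\{\rho\in\mathcal A_k:\ Z(\rho)\ge(1-\varepsilon/2)\,Z^+(\rho)\}.$$

If $\beta\ge2\eta/\varepsilon$, then $\mathcal A_k\supseteq\mathcal B$ is a $(w,\beta)$-step. Moreover, $\|A(x)-A(\rho)\|\le\varepsilon$ whenever $x\in\rho\in\mathcal B$.

**Proof.** Extension can only raise $Z$ and lower $Z^+$, so $\mathcal B$ is closed under extension. Let $g(\cdot\mid\psi)$ discard the first $k$ terms true under $\psi$, and choose among the other true terms in proportion to weight.

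Take $\rho\in\mathcal A_k\setminus\mathcal B$, and let $x^*\in\rho$ maximize $Z$. The terms that are true at $x^*$ and open under $\rho$ have total weight $Z^+(\rho)-Z(\rho)>\varepsilon Z^+(\rho)/2$. Let $\pi_\rho$ choose among them in proportion to weight. Then

$$\pi_\rho(T)\le\frac{2\omega_T}{\varepsilon Z^+(\rho)}.$$

Let $\pi_\rho(T)>0$, let $\psi$ extend $\rho$ and make $T$ true, and take any $x\in\psi$. Since $\rho\in\mathcal A_k$, the first $k$ true terms are the same under $\rho$, $\psi$ and $x$, and $T$ is not among them. The terms from which $g(\cdot\mid\psi)$ chooses therefore include $T$, and have total weight at most $\eta Z(x)\le\eta Z^+(\rho)$. Hence

$$g(T\mid\psi)\ge\frac{\omega_T}{\eta Z^+(\rho)}\ge\frac{\varepsilon}{2\eta}\,\pi_\rho(T),$$

which is (1).

Finally, if $x\in\rho\in\mathcal B$, then $A(x)$ is a convex combination of $A(\rho)$ and a point of the unit ball. The latter has coefficient at most $\varepsilon/2$. ∎

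The choice of $x^*$ removes all dependence on the logits. However many heavy terms the extension $\psi$ activates, their total weight cannot exceed $Z(x^*)$.

### Theorem 1 (Randomized Multi-Switching)

Consider $m$ tasks, each consisting of at most $S$ steps with parameters $(w,\beta)$. Let $d\ge S+\log m$ be an integer, let $p\le1/(128\beta w)$, and let $t>0$. Except with probability $(128p\beta w)^t$ over $\rho\sim\mathcal R_p$, there is a *common* decision tree on $\rho$ of depth less than $t$ with the following property. At each of its leaves, each task can be finished by a further tree of depth less than $d$.

**Proof.** Let $D_i(\rho)$ be the least depth of a tree on $\rho$ whose leaves all finish task $i$. Let $M(\rho)$ be the least depth of a tree at whose leaves every $D_i$ is less than $d$. We must bound $\Pr[M(\rho)\ge t]$.

For any set $Q$ of free variables, some assignment to $Q$ lowers $D_i$ by at most $|Q|$. Otherwise, querying $Q$ first would give a shallower tree. The same holds for $M$.

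**Step 1: The encoder.** Suppose $M(\rho)\ge t$. The encoder keeps a current restriction, initially $\rho$, and a count $u$ of probed variables. While $u<t$, it plays a round.

At the start of a round, the current restriction has $M\ge t-u>0$, so the encoder can select a task $i$ with $D_i\ge d$. It repeats the following until it has probed at least $d$ variables in this round.

1. Find the first stage of task $i$ not yet passed. One exists because $D_i$ is still positive. Draw $T$ from that stage's distribution $\pi$ at the current restriction.
2. Probe the set $Q$ of free variables of $T$, and record the assignment to $Q$ that makes $T$ true.
3. Extend the current restriction by a *provisional* assignment to $Q$ that lowers $D_i$ by at most $|Q|$.

The encoder then replaces the round's provisional assignments by a *final* assignment to the same variables. It chooses one under which $M$ has fallen, since the start of the round, by at most the number of those variables. All choices other than the terms follow a fixed rule.

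Let $\rho^*$ be $\rho$ extended by the assignments recorded in item 2. The *transcript* lists the tasks, stages, terms, sets $Q$, and provisional and final assignments. Freeing the probed variables in $\rho^*$ recovers $\rho$. So $(\rho,\text{transcript})\mapsto(\rho^*,\text{transcript})$ is injective.

**Step 2: The decoder.** Given only $\rho^*$, the decoder generates a random transcript, ending rounds and stopping by the encoder's counting rules. It keeps a restriction $\psi$, initially $\rho^*$.

In each round it guesses the task uniformly and sets its stage counter to 1. For each term it does the following:

- It advances the counter by $\Delta\ge0$ with probability $2^{-\Delta-1}$.
- It draws $T$ from that stage's $g(\cdot\mid\psi)$.
- It picks a nonempty set $Q$ of variables of $T$ with probability $(2w)^{-|Q|}$. These probabilities sum to at most 1.
- It guesses the provisional assignment uniformly and writes it into $\psi$.

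At the end of the round it guesses the final assignment uniformly and writes that into $\psi$.

Suppose the decoder has so far reproduced a given transcript of the encoder. Then $\psi$ extends the encoder's current restriction and makes its next term true, so (1) applies.

There are at most $u$ terms and at most $u/d$ rounds, and the stage counter advances by less than $S$ in each round. The decoder's probability of the transcript is therefore at least the encoder's probability times

$$(m2^S)^{-u/d}\,(2\beta)^{-u}\,(2w)^{-u}\,4^{-u}\ \ge\ (32\beta w)^{-u}.$$

**Step 3: Counting.** We have $\Pr[\rho^*]=\Pr[\rho]\,((1-p)/2p)^u\ge\Pr[\rho]\,(4p)^{-u}$. For each $\rho^*$, the decoder's transcripts have total probability at most 1. By injectivity, and because $u\ge t$,

$$1\ \ge\sum_{\rho:\,M(\rho)\ge t}\Pr[\rho]\ \mathbb E_{\rm encoder}\bigl[(128p\beta w)^{-u}\bigr]\ \ge\ \Pr[M(\rho)\ge t]\,(128p\beta w)^{-t}.\qquad∎$$

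*Corollary 1 (Switching Lemma for Softmax)*

Let $A(x)=\sum_je^{s_j(x)}v_j(x)\big/\sum_je^{s_j(x)}$, where $\|v_j\|\le1$ and each pair $(s_j,v_j)$ is computed by a decision tree of depth $w$. Except with probability $(384pw/\varepsilon)^t$ over $\rho\sim\mathcal R_p$, some tree of depth less than $t$ approximates $A$ within $\varepsilon$ at every point of $\rho$.

**Proof.** Take the leaves of the trees as terms. Lemma 2 with $k=0$, $\eta=1$ and $\beta=\lceil2/\varepsilon\rceil\le3/\varepsilon$ gives a task with one stage. If the stated probability is below 1, apply Theorem 1 to this single task with $d=1$. ∎

For a whole transformer, set

$$\beta=\max(1,\lceil2\eta/\varepsilon\rceil),\quad S=1+H(\lceil k/\beta\rceil+1),\quad d=S+\lceil\log m\rceil,\quad \frac1p=(2^{11}\beta)^Ld^{L-1}.\tag{2}$$

Then $\beta S=O(Hb)$ and $\beta d=O(B)$.

### Theorem 2 (Collapse to a Decision Tree)

Under Assumptions A–C, let $t>0$. Except with probability $2L\cdot2^{-t}$ over $\rho\sim\mathcal R_p$, some decision tree of depth at most $t+S$ returns, for every $x\in\rho$, the readout of an $\varepsilon$-run on $x$.

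**Proof.** Put $w_1=1$, and $w_\ell=d$ for $\ell\ge2$. Apply $L$ independent restrictions in succession, with $p_\ell=1/(2^{11}\beta w_\ell)$. Their composition has law $\mathcal R_p$.

Before layer $\ell$ we maintain an $\varepsilon$-run of the earlier layers for each remaining input, together with a tree $\Gamma$ of depth at most $t$. At each leaf of $\Gamma$, each position's state in these runs is computed by a tree of depth at most $w_\ell$. Initially $\Gamma$ is trivial.

**Step 1: The tasks.** Fix a leaf of $\Gamma$ and work in its subcube. Take as terms the leaves of the $m$ state trees, each labelled by its state $z_T$. At every input, exactly one term per position is true.

The task of position $i$ first fixes its own state $z_i$, by Lemma 1 applied to its own leaves. Later stages may depend on $z_i$, since every extension $\psi$ reveals it to the decoder.

For each head, put $\omega_T=\kappa(z_i,z_T)$ and $v_T=v(z_T)$. Use $\lceil k/\beta\rceil$ steps of Lemma 1 to reach $\mathcal A_k$, and then the step of Lemma 2. Assumption C supplies the hypothesis of that lemma. There are $S$ stages in all.

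On a subcube $\rho'$ that finishes the task, we replace each head output of position $i$ by the constant $A(\rho')$. By Lemma 2 this extends the $\varepsilon$-runs. The next state of $i$ is then constant on $\rho'$.

**Step 2: Switching.** At each leaf of $\Gamma$, apply Theorem 1 with parameter $t/2$ to the variables free at that leaf. The failure probability is at most $16^{-t/2}$ per leaf, hence at most $2^{-t}$ over all leaves.

**Step 3: Shortening the old tree.** The probability that some path of $\Gamma$ retains more than $t/2$ free variables is at most $2^t\cdot2^t\cdot p_\ell^{t/2}\le2^{-t}$. If neither failure occurs, attach the common trees of Step 2 to the restricted $\Gamma$. The result has depth at most $t$, and the invariant is restored.

In the last layer only position $m$ matters. There we apply Theorem 1 to one task, with $S$ in place of $d$. ∎

**Note on vocabulary:** If each token carries $\nu$ input bits, take $w_1=\nu$. This multiplies $1/p$ by $\nu$ once, regardless of depth.

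## 6. Tight Entropy and Fidelity Bounds

Define the *capacity*

$$\mathcal N=C^L\,Hb\,B^{L-1},$$

with $C$ large enough that $p\,\mathcal N\ge8(S+\log(16L))$. This is possible by (2).

*Corollary 2 (Fourier Concentration)*

Under Assumptions A–C:

1. If the model stably computes $f:\{\pm1\}^n\to\{\pm1\}$ on a fraction $1-\zeta$ of inputs, then $W^{\ge j}[f]\le8\zeta+2^{-j/\mathcal N}$ for all $j\ge\mathcal N$. If $\zeta=0$, then $f$ has average sensitivity $O(\mathcal N)$.
2. If $n\ge\mathcal N$, the model stably computes parity on at most a fraction $\frac12+2^{-n/\mathcal N}$ of inputs.

**Proof.** For an integer $D\ge0$, Linial, Mansour and Nisan (1993) give the identity

$$\mathbb E_\rho W^{\ge D+1}[f|_\rho]=\sum_U\hat f(U)^2\,\Pr[\mathrm{Bin}(|U|,p)\ge D+1].$$

A binomial variable reaches the integer part of its mean with probability at least $1/2$. Hence

$$W^{\ge j}[f]\le2\,\mathbb E_\rho W^{\ge D+1}[f|_\rho]\qquad\text{whenever }pj\ge D+1.\tag{3}$$

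Take $D=\lfloor pj\rfloor-1$ and $t=D-S$. The tree of Theorem 2 has degree at most $D$, and it agrees with $f$ wherever $f$ is stably computed. Thus

$$W^{\ge j}[f]\le2(4\zeta+2L\cdot2^{-t})\le8\zeta+16L\cdot2^{S-pj}\le8\zeta+2^{-j/\mathcal N}.$$

Average sensitivity equals $\sum_{j\ge1}W^{\ge j}[f]$, which completes part 1.

For part 2, take $t=pn/4\ge S$. More than $pn/2\ge t+S$ variables stay free, except with probability $e^{-pn/8}$. In that case every leaf of the tree has a free variable, so the tree agrees with parity on exactly half of $\rho$. The fraction in question is at most $\frac12+2L\cdot2^{-pn/4}+e^{-pn/8}\le\frac12+2^{-n/\mathcal N}$. ∎

### Theorem 3 (Matching Constructions)

Let $k\le1/\varepsilon$ and $0\le\eta\le1$. Some $(k,\eta)$-local model with $L$ layers, $H$ heads and $m$ positions stably computes parity on all inputs if either

1. $n\le\min\{m,\ (Hb/16)^L\}$, or
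2. $\eta>0$, $m\ge256$, and $n\le\min\{\sqrt m,\ (Hb/16)\lfloor\frac14\log m\rfloor^{L-1}\}$.

**Proof. Step 1: A counting head.** Suppose each position holds a value in $\{\pm1\}$. If $b\ge16$, put $r=\lfloor b/8\rfloor$. The head assigns weight $3\varepsilon$ to each of up to $r$ designated positions, and the remainder to the querying position. This is possible because $b\le2/\varepsilon$.

The mass outside the $k$ largest entries is at most $3\varepsilon\max(0,r-k+1)$. This is at most $\eta$: if $k\ge2$ then $r-k+1\le\eta/(8\varepsilon)$, and if $k=1$ then $\eta/\varepsilon\ge15$ and $r\le\eta/(3\varepsilon)$.

The querying position knows its own value. Distinct sums of the designated values give outputs at least $6\varepsilon$ apart. It therefore recovers their sum, and hence their parity, in every $\varepsilon$-run.

If $b<16$, put $r=1$ and place all weight on the designated position. In both cases $r\ge b/16$. Idle heads attend to their own position.

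**Step 2: Part 1.** In one layer, a position combines its own parity with those of $Hr$ others. A tree of this arity, rooted at position $m$, covers at least $(Hr)^L$ inputs.

**Step 3: Part 2.** We use the classical guess-and-check circuit for parity. Put $q=\lfloor\frac14\log m\rfloor$. Arrange the inputs as the leaves of at most $Hr$ trees of height at most $L-1$, whose internal nodes have between 2 and $q$ children. Recruit one position for each internal node and each guess of its children's parities. Including the inputs and the readout, this uses at most $n+n2^q+1\le m$ positions.

Inputs start *certified*. In the layer equal to its node's height, a guessing position looks for a certified position of a child that contradicts its guess. It assigns kernel weight $\Omega^j$ to each such position $j$, weight 1 to itself, and zero elsewhere. Values are $+1$ at certified positions and $-1$ at the others. For large $\Omega$ the row is $(1,\eta)$-local, and the sign of the output shows whether a contradiction exists. If none does, the position becomes certified.

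Exactly the correct guesses are certified. In layer $L$, the readout applies the counting heads to the certified positions of the roots. ∎

The construction in part 1 needs only position-dependent attention and ReLU decoding. It is causal if each parity is stored at the last position of its group.

Provided $m$ is large enough to hold the constructions, Corollary 2 and Theorem 3 agree up to a constant factor per layer if $\log m\le H$, or if $0<\eta\le\varepsilon$. In every case they agree up to a factor $O(1+(\log m)/H)$ per layer.

*Corollary 3 (Entropy Law)*

Replace Assumption C by the requirement that every attention row, in every run, has entropy at most $h\le\ln(1/\varepsilon)$ nats. Put

$$b(h)=1+\frac{h}{\varepsilon\ln(1/\varepsilon)}.$$

Then Corollary 2 holds with $\mathcal N=(C\,b(h)(H+\log m))^L$. Conversely, such a model can stably compute parity whenever $n\le\min\{m,(H\,b(h)/7)^L\}$.

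**Proof.** Entries of size at most $\varepsilon$ have total mass at most $\eta=h/\ln(1/\varepsilon)$. Every other entry, apart from the largest, lies in $(\varepsilon,1/2]$ and contributes at least $\varepsilon\ln(1/\varepsilon)$ to the entropy. The model is therefore $(\lfloor b(h)\rfloor,\eta)$-local, with $b\le2b(h)$. Also $B\le b(H+\log m)$.

For the converse, use the counting head with $r=\lfloor h/(3\varepsilon\ln(1/\varepsilon))\rfloor$. Then $3\varepsilon r\le1$, and the entropy is at most $3\varepsilon r\ln(e/(3\varepsilon))\le h$. If this $r$ is zero, use $r=1$ with all weight on one position. In both cases $r\ge b(h)/7$. ∎

## 7. Transformers with Noisy Attention

A model might fail under worst-case errors and still succeed under random ones. For example, it might average many noisy copies of a computation across recruited positions. We show that this gains at most a polylogarithmic factor per layer.

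In this section, values lie in a Euclidean unit ball of any finite dimension, and all maps are measurable. Every head output receives independent noise $N(0,\sigma^2I)$, where $0<\sigma\le1$. Assumption C refers to all realizations of the noise. Let $\bar f(x)$ be the expected answer on input $x$.

### Theorem 4 (Capacity under Noise)

Put $\Lambda=\log(mHL)$. Every $(k,\eta)$-local noisy model satisfies

$$W^{\ge j}[\bar f]\le m^{-2}\qquad\text{for}\quad j\ge\bigl(CH(k+\eta/\sigma)\Lambda^3\bigr)^L.$$

In particular, every noisy softmax transformer has correlation at most $1/m$ with parity once $n\ge(2CH\Lambda^3/\sigma)^L$.

Conversely, if $k\le1/\sigma$ and $\sigma\sqrt\Lambda\le1/12$, some $(k,\eta)$-local noisy model computes parity with error at most $1/m$ on every input, whenever $n\le\min\{m,(H(k+\eta/\sigma)/(96\sqrt\Lambda))^L\}$.

The proof generates each noisy output from a few samples of its attention row, without computing the average. It uses Poisson-product rejection sampling. That device comes from exact simulation (Beskos, Papaspiliopoulos & Roberts, 2006), and Chen, Chewi, Daskalakis and Rakhlin (2026) use it to sample tilted Gaussians.

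*Lemma 3 (Sampling a Noisy Mean)*

Let $\lambda\ge1$ be an integer. Suppose $\|V\|\le2$ and $\Pr[V\ne0]\le\sigma/(100\lambda)$. A randomized procedure, independent of the law of $V$, turns $K=O(\lambda^3/\sigma)$ independent copies of $V$ into a vector within total variation distance $O(e^{-\lambda})$ of $N(\mathbb EV,\sigma^2I)$.

**Proof. Step 1: Batches.** Use batches of $\lceil48\lambda^2/\sigma\rceil$ copies. The number $X$ of nonzero copies in a batch has mean at most $\lambda$, so $\Pr[X\ge a]\le2^{-a}$ for $a\ge6\lambda$.

Let $U$ be the batch average divided by $\sigma$ if $X\le6\lambda$, and zero otherwise. Then $\|U\|\le1/(4\lambda)$. Its mean $\mu$ satisfies

$$\|\mu-\mathbb EV/\sigma\|\le\mathbb E[X\mathbf 1_{X>6\lambda}]=O(e^{-\lambda}).$$

It therefore suffices to sample approximately from $N(\mu,I)$ and multiply by $\sigma$.

**Step 2: One trial.** Draw $\xi\sim N(0,I)$ and $J\sim\mathrm{Poisson}(2)$. Using fresh batches, form

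$$Y_a=\langle\xi,U_a\rangle-\tfrac12\langle U_a,U_a'\rangle,\qquad a=1,\dots,J.$$

Let $\bar Y_a$ be $Y_a$ clipped to $[-1,1]$. Accept $\xi$ with probability $\prod_a\frac{1+\bar Y_a}{2}$. Given $\xi$, the acceptance probability is $\exp(\mathbb E[\bar Y\mid\xi]-1)\ge e^{-2}$.

Without clipping, $\exp\mathbb E[Y\mid\xi]=\exp(\langle\xi,\mu\rangle-\|\mu\|^2/2)$ is the density of $N(\mu,I)$ relative to $N(0,I)$. Its second moment is $O(1)$.

Given $U$, the variable $\langle\xi,U\rangle$ is Gaussian with variance at most $1/(16\lambda^2)$. Clipping occurs only when its absolute value exceeds $1/2$, so $\mathbb E(Y-\bar Y)^2=O(e^{-2\lambda})$. Now apply $|e^y-e^{y'}|\le(e^y+e^{y'})|y-y'|$ and Cauchy–Schwarz. The law of $\xi$ given acceptance is within $O(e^{-\lambda})$ of $N(\mu,I)$.

**Step 3: The budget.** Except with probability $O(e^{-\lambda})$, one of the first $8\lambda$ trials accepts, and these trials use at most $200\lambda$ batches. Return the first accepted vector, or zero if either limit is exceeded. ∎

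**Proof of Theorem 4.** Let $\lambda$ be the ceiling of a large constant multiple of $\Lambda$. Put $\varepsilon=\sigma/(50\lambda)$, and define $\beta$ as in (2). We repeat the induction of Theorem 2, now constructing a random simulation of the noisy run.

**Step 1: Averaging tasks.** Use the tasks from Theorem 2. Choose their trees by a fixed rule, before drawing any simulation randomness for the current layer.

Fix a querying position and a head. An input $x$ reaches a finishing subcube $\rho'$. Draw a term $T$ from the attention row at $x$. Set $V=0$ if $T$ is true under $\rho'$, and $V=v_T-A(\rho')$ otherwise. Then

$$\|V\|\le2,\qquad\Pr[V\ne0]\le\varepsilon/2,\qquad\mathbb EV=A(x)-A(\rho').$$

Given $K$ independent draws from the row, we simulate the noisy head by adding $A(\rho')$ to the output of Lemma 3.

**Step 2: Sampling tasks.** For this query and head, give each position $j$ an independent unit-rate Poisson process with arrival times $E_{j,1}<E_{j,2}<\cdots$. If its true term $T$ has positive weight, position $j$ rings at the times $E_{j,a}/\omega_T$. Successive rings are independent draws from the row.

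Put $K'=\lceil6\eta K\rceil+2\lambda$. Merge the rings of the $k$ anchors with the first $K'$ rings of the other positions, and keep the first $K$. This gives the true first $K$ rings unless more than $K'$ of those are non-anchor rings. That event has probability at most $2^{-K'}\le e^{-\lambda}$.

For fixed clocks, Lemma 1 gives a task that determines the merged sequence. It first fixes the querying state and the anchors. It then lists the pairs $(T,a)$, where $T$ is a positive-weight term of a non-anchor position $j$ and $a\le K$, in increasing order of $E_{j,a}/\omega_T$. It fixes the first $K'$ true entries of this list.

Since $K'/\beta=O(\lambda^2)$, both kinds of task have at most $S'=\lceil CH(k/\beta+\lambda^2)\rceil$ stages over all heads. With $d'=S'+\lceil\log m\rceil$, we have

$$\beta d'=O\bigl(H(k+\eta/\sigma)\lambda^3\bigr).$$

**Step 3: Collapse.** Apply Theorem 1 to the two families separately, under the same restriction, each with parameter $t/4$. Run the two common trees in succession. For fixed clocks and coins, each new state is then computed by a tree of depth at most $2d'$.

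The induction of Theorem 2 goes through with $w_1=1$, $w_\ell=2d'$ for $\ell\ge2$, and $p_\ell=1/(2^{15}\beta w_\ell)$. With $t=2\lambda$, the simulated answer is a tree of depth at most $D=t+2d'$, except with probability $3L\cdot2^{-t}$. If an averaging family fails to switch, use true Gaussian noise from that layer on. After any other failure, use true noise from the next layer on.

**Step 4: Correctness of the simulation.** Fix all the restrictions and an input $x$ in their composition $\rho$. Condition on the randomness of earlier layers. The subcubes $\rho'$ of Step 1 are then fixed, while the clocks and coins of the current heads are independent and fresh. So each simulated head is within $O(e^{-\lambda})$ of its correct conditional law. The whole simulation at $x$ is within $O(mHLe^{-\lambda})$ of the noisy run.

Given the restrictions, the expectation of the simulated answer times the indicator of no failure is a polynomial of degree at most $D$ on $\rho$. It differs pointwise from $\bar f|_\rho$ by at most $O(mHLe^{-\lambda})$ plus the conditional failure probability. Hence

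$$\mathbb E_\rho W^{\ge D+1}[\bar f|_\rho]=O(mHLe^{-\lambda})\le\frac1{2m^2}.$$

Now use (3), with $(D+1)/\prod_\ell p_\ell\le(C\beta d')^L$. The statement about parity is the case $k=\eta=1$.

**Step 5: The converse.** Use Theorem 3(1) with tolerance $\varepsilon'=3\sigma\sqrt\Lambda$ and $\min(k,\lfloor1/\varepsilon'\rfloor)$ anchors. Its breadth is at least $(k+\eta/\sigma)/(6\sqrt\Lambda)$. Its values are scalars, and all $mHL$ noise variables have absolute value below $\varepsilon'$ with probability at least $1-1/m$. ∎

## 8. Hierarchical LLM Recruitment

Dividing positions into more blocks changes only the kernels, which are already arbitrary. Recruited positions enter the bounds through $\log m$. It remains to consider recruited models, again under Assumptions A–C.

Let $R$ specialists read the same input, each with parameters $L,H,m,k,\eta$. The readout of each determines a positive gate weight and a value in the unit ball. A shared gating network of the same size can be included in every specialist by doubling $H$.

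- **Hard routing** returns the value with the largest gate weight, breaking ties by index. Put $b_0=1$.
- **Soft routing** returns the weighted average of the values, with tolerance $\varepsilon$. If the gate distribution is always $(k_0,\eta_0)$-local, put $b_0=k_0+\eta_0/\varepsilon$.

The answer is any function of the returned vector.

### Theorem 5 (Logarithmic Return on Recruitment)

If the system stably computes parity on all inputs, then

$$n\le C^L\,b_0\,\bigl(Hb+(1+\eta/\varepsilon)\log R\bigr)\,B^{L-1}.$$

**Proof.** Apply Theorem 2 to every specialist with $t=\lceil\log(16LR)\rceil$. With probability at least $7/8$, all readouts become trees of depth at most $w=t+S$.

Take their leaves as terms. Under soft routing, Lemmas 1 and 2 give one task with $\beta_0=\max(1,\lceil2\eta_0/\varepsilon\rceil)$ and $S_0=\lceil k_0/\beta_0\rceil+1$ stages. Under hard routing, Lemma 1 gives one with $\beta_0=S_0=1$. In both cases $\beta_0S_0=O(b_0)$.

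Restrict again with $p_0=1/(2^{11}\beta_0w)$. By Theorem 1 with $t=1$, the answer is a tree of depth less than $S_0$, with overall probability at least $3/4$.

If $npp_0\ge S_0$, then at least $S_0$ variables stay free with probability at least $1/2$. Parity on them needs depth $S_0$, a contradiction. So $n<S_0/(pp_0)=O(b_0w/p)$, and (2) gives the claim. ∎

## 9. The Locality Dial: Regimes

Suppose $\log m\le H$, and that $m$ is large enough to hold the construction. The longest parity that can be stably computed then has length $\Theta(Hb)^L$.

| Regime | Condition | Factor per layer |
|---|---|---|
| Localist | $k\le1/\varepsilon$ anchors, $\eta\le k\varepsilon$ | $\Theta(Hk)$ |
| Intermediate, by fidelity | $k\varepsilon\le\eta\le1$ | $\Theta(H\eta/\varepsilon)$ |
| Intermediate, by entropy | $\varepsilon\ln\frac1\varepsilon\le h\le\ln\frac1\varepsilon$ | $\Theta\bigl(Hh/(\varepsilon\ln\frac1\varepsilon)\bigr)$ |
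| Distributed | none | $\Theta(H/\varepsilon)$ |

**The spectrum is strict.** Within the range $1\le b\le1/\varepsilon$, multiply the breadth by a sufficiently large absolute constant. Theorem 3 then gives a parity that the new setting computes exactly. By Corollary 2, the old setting stably computes it on at most 51% of inputs.

**Fidelity must be compared with resolution.** A guarantee of fidelity 0.98 still allows breadth $0.02/\varepsilon$, a constant fraction of the fully distributed value. If the anchors lead all other scores by a margin $\delta$ at temperature $\tau$, then $\eta\le me^{-\delta/\tau}$. The condition $\delta/\tau\ge\ln(m/\varepsilon)$ therefore ensures the localist regime.

## 10. Conclusion

We have proved a switching lemma for softmax attention and used it to quantify the locality dial. The main findings are:

- **Capacity:** the degree of interaction available in one forward pass is about $(H(k+\eta/\varepsilon))^L$, independently of logit size and width.
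- **Entropy:** capacity per layer is linear in attention entropy between the hard and fully distributed extremes.
- **Noise:** up to polylogarithmic factors per layer, the same law holds under Gaussian noise with no stability hypothesis.
- **Recruitment:** additional positions and specialists contribute only logarithmically.

These results concern representation on uniformly distributed inputs, and say nothing about training. Open questions include: (1) whether $B$ can be replaced by $Hb+\log m$ when there are few heads and $\eta>\varepsilon$, (2) the correct power of the logarithm in Theorem 4, and (3) extensions to strongly correlated input distributions.
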